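# Optimal Margins for Data-free Probabilistic Multi-variable Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic multi-variable branching (PMVB) restricts an integer program to solutions that disagree with a prediction in at most a given number of coordinates, the margin. For a random knapsack with $n$ items and the LP solution as the prediction, Chen, Gao, Zhang, Ge, Liu and Ye give a margin of $4\sqrt2\,n^{3/4}$. We determine the asymptotically optimal margin. At their confidence level it is $(1+o(1))\sqrt n/(4\ln n)$. At every fixed confidence level it is $\frac{3\ln2}{\pi^2}\ln n+O(\sqrt{\ln n}\,(\ln\ln n)^2)$, and this constant is the same for all positive Lipschitz densities of the data. In their model we also prove that the margin $8\ln(4n/\delta)$ fails with probability at most $\delta$, for every $n$ and every capacity.

## 1 Introduction

A prediction of the optimal solution of a mixed integer program is rarely correct in every coordinate. It is therefore safer to limit the number of disagreements than to fix variables. Local branching [12] does this around an incumbent, and [9, 14] do it around a learned prediction. The PMVB method of Chen et al. [6] treats separately the sets $\mathcal U$ and $\mathcal L$ of variables predicted to be one and zero. It branches on
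$$
\mathcal C_{\mathcal U}:\ \sum_{i\in\mathcal U}y_i\ge|\mathcal U|-k,\qquad \mathcal C_{\mathcal L}:\ \sum_{i\in\mathcal L}y_i\le k. \tag{1}
$$
One wants the smallest margin $k$ for which the optimum is likely to satisfy (1).

Theorems 2.1 and 3.1 of [6] convert a given prediction accuracy into a margin. Theorem 4.1 of [6], which we improve, derives the margin from the optimization problem itself. It concerns a knapsack with independent uniform weights and profit-to-weight ratios, capacity $\gamma n$ with $0<\gamma<1/2$, and the LP solution as the prediction. It states that for $k=4\sqrt2\,n^{3/4}$, each inequality in (1) fails with probability at most
$$\delta_n:=\lceil2\sqrt n\rceil e^{-\sqrt n/8}.$$

The closest other work concerns integrality gaps. For independent uniform weights and profits, Lueker [15] bounded the expected gap by $O(\ln^2n/n)$. Goldberg and Marchetti-Spaccamela [13] and Beier and Vöcking [1] turned such bounds into exact algorithms by charging each changed item its reduced cost. Extensions cover several constraints [10], branch-and-bound [7], other distributions [3, 4] and two-stage programs [8]. In Lueker's model, the charging argument limits the number of changed items to $O(\ln n)$ at fixed confidence. To our knowledge, none of these works determines the leading constant of that number or its tail.

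These results also do not cover the model of [6]. There, profits are proportional to weights, so light items are cheap to change and about $\ln n$ different scales of weight take part in the optimum.

**Table 1.** Margins for data-free PMVB.

| Ref | Densities | Failure probability | Margin | Type |
|---|---|---|---|---|
| [6, Theorem 4.1] | uniform | $\delta_n$ | $4\sqrt2\,n^{3/4}$ | sufficient |
| Theorem 2.1 | in $[1/\kappa,\kappa]$ | any $\delta$ | $8\kappa^2\ln(4n/\delta)$ | sufficient |
| Corollary 2.1 | uniform | $\delta_n$ | $(1+o(1))\frac{\sqrt n}{4\ln n}$ | optimal |
| Corollary 3.1 | positive, Lipschitz | fixed $\delta$ | $(1+o(1))\frac{3\ln2}{\pi^2}\ln n$ | optimal |

Our contributions, summarized in Table 1, are as follows.

First, we give an explicit logarithmic margin under weaker assumptions than those of [6]. We also show that, in the uniform model, $k$ or more disagreements occur with probability $k^{-(1+o(1))k}$ when $(\ln n)^{\omega(1)}\le k=o(n)$. This identifies the optimal margin at confidence $1-\delta_n$.

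Second, our main result shows that the number of disagreements on each side is
$$\frac{3\ln2}{\pi^2}\ln n+O\big(\sqrt{\ln n}\,(\ln\ln n)^2\big)$$
with probability tending to one. It also locates the disagreements: their frequency is an explicit logistic function of the reduced cost.

The proof of the main result borrows several ideas. Treating subset sums as nearly independent is familiar from number partitioning [2]. Exponential weights are used to count cheap subsets in [3], and the integrals behind our constant occur for partitions into distinct parts [11]. The second moment method with a barrier goes back to Bramson [5], and barriers in a random environment are studied by Mallein and Miłoś [17]. Enlarging a set of subset sums by random translations follows Lueker [16]. We prove the versions that we need.

### 1.1 Outline of the paper

Section 2 introduces the model and proves the tail bounds. Section 3 determines the optimal margin at fixed confidence. Section 4 discusses the choice of hyperplanes, and Section 5 concludes. The appendices contain two auxiliary lemmas and a Poisson approximation.

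## 2 Data-free branching with logarithmic margins

### 2.1 Random knapsack and LP relaxation

Consider
$$\max\{c^\top y:\ a^\top y\le b,\ y\in\{0,1\}^n\},\qquad c_i=f_ia_i,\quad b>0.$$

**A1** (Bounded densities). All $a_i$ and $f_i$ are independent. The $a_i$ have density $g$ and the $f_i$ have density $h$ on $(0,1)$, with $1/\kappa\le g,h\le\kappa$.

The *uniform model* of [6] is the case $\kappa=1$. The integer optimum $y^\star$ and the LP optimum $\tilde y$ are almost surely unique. Put $\mathcal U=\{i:\tilde y_i=1\}$, $\mathcal L=\{i:\tilde y_i=0\}$ and
$$
D_{\mathcal U}=\sum_{i\in\mathcal U}(1-y_i^\star),\quad D_{\mathcal L}=\sum_{i\in\mathcal L}y^\star_i,\quad D=D_{\mathcal U}+D_{\mathcal L},\quad G=c^\top(\tilde y-y^\star).
$$
The *optimal margin* $k_n(\delta)$ is the least integer $k$ with $\mathbb P\{\max(D_{\mathcal U},D_{\mathcal L})>k\}\le\delta$.

If all items fit, then $D=G=0$. Otherwise, list the items by decreasing ratio $f_i$, and call the first one that does not fit the *break item* $\iota$. Set
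$$\lambda=f_\iota,\qquad \rho=b-\sum_{i:\,f_i>\lambda}a_i,\qquad \bar c_i=a_i(f_i-\lambda).$$
Almost surely $0<\rho<a_\iota$, $\mathcal U=\{i:f_i>\lambda\}$ and $\mathcal L=\{i:f_i<\lambda\}$.

The *flip set* of a binary vector $y$ is $F=\{i\ne\iota:y_i\ne\tilde y_i\}$. Define signed weights $w_i=a_i$ on $\mathcal L$ and $w_i=-a_i$ on $\mathcal U$, and write $w(F)=\sum_{i\in F}w_i$. Since $c=\bar c+\lambda a$ and $a^\top\tilde y=b$, we have the standard identities
$$
b-a^\top y=\rho-a_\iota y_\iota-w(F),\qquad c^\top(\tilde y-y)=\lambda(b-a^\top y)+\sum_{i\in F}|\bar c_i|. \tag{2}
$$
We call these the *slack* and the *loss* of $y$.

### 2.2 Greedy completion and the integrality gap

**Lemma 2.1.** *Under A1, $\mathbb E\exp\big(nG/(3\kappa^2)\big)\le n+1$.*

*Proof.* Relabel so that $f_1>\dots>f_n$, and put $f_0=1$, $f_{n+1}=0$. The weights remain i.i.d. and independent of the ratios. Scan the items in order, packing each one that fits, and let $R_k$ be the capacity left after item $k$. Summation by parts shows that this solution has loss
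$$\rho\lambda-\sum_{k>\iota}(R_{k-1}-R_k)f_k=\sum_{k=\iota}^nR_k(f_k-f_{k+1}).$$
Let $x_k=\kappa^{-1}R_k\mathbb I\{k\ge\iota\}\in[0,1]$, with $\iota=\infty$ if all items fit. Let $V_k=\int_{f_{k+1}}^{f_k}h$. Then $G\le\kappa^2\sum_{k=1}^nx_kV_k$.

The vector $(V_0,\dots,V_n)$ is uniform on the simplex. Write $V_k=E_k/\sum_jE_j$ with independent standard exponentials, so that $\mathbb E[E_k\mid V]=(n+1)V_k$. With $Q_k=x_1+\dots+x_k$, Jensen's inequality gives
$$\mathbb E\big[e^{nG/(3\kappa^2)}\mid a\big]\le\prod_{k=1}^n(1-x_k/3)^{-1}\le e^{Q_n/2}.$$

Put $M_k=x_ke^{Q_{k-1}/2}$. On $\{\iota\le k\}$ we have $R_k<1$, and hence
$$\mathbb E[R_{k+1}\mid a_1,\dots,a_k]\le R_k-\frac{R_k^2}{2\kappa}\le R_ke^{-x_k/2}.$$
So $\mathbb E[M_{k+1}\mid a_1,\dots,a_k]\le M_k$ on this event. Also $M_k=0$ for $k<\iota$, and $M_\iota\le1$. By induction, $\mathbb EM_k\le\mathbb P\{\iota\le k\}\le1$. Finally,
$$e^{Q_n/2}=1+\sum_{k=1}^n(e^{x_k/2}-1)e^{Q_{k-1}/2}\le1+\sum_{k=1}^nM_k.\qquad\square$$

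### 2.3 Tail bounds for the branching hyperplanes

**Theorem 2.1.** *Under A1, for every $n$, every $b>0$ and every $\delta\in(0,1)$,*
$$\mathbb P\{D\ge8\kappa^2\ln(4n/\delta)\}\le\delta.$$
*Moreover, for all integers $3\le k\le n$,*
$$\mathbb P\{D\ge k\}\le2n\Big(\frac{45\kappa^4\ln^2n}{k}\Big)^k.$$

*Proof.* Suppose $D\ge k$ and $nG\le T$. By (2), there are an item $j$ and $k$ other items $i$ whose values $na_i|f_i-f_j|$ sum to at most $T$. There are at most $n(en/k)^k$ such choices. For any $x\in(0,1)$ and $\theta>0$,
$$
n\,\mathbb Ee^{-\theta na_i|f_i-x|}\le\kappa^2\int_0^1\min\Big\{n,\frac2{\theta a}\Big\}\,da\le\frac{2\kappa^2}\theta\Big(1+\ln^+\frac{\theta n}2\Big).
$$
Condition on $f_j$ and apply the exponential Markov inequality with $\theta=k/T$. A union bound and Lemma 2.1 give
$$
\mathbb P\{D\ge k\}\le(n+1)e^{-T/(3\kappa^2)}+n\Big[\frac{2e^2\kappa^2T}{k^2}\Big(1+\ln^+\frac{kn}{2T}\Big)\Big]^k. \tag{3}
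$$

For the first claim, take $\Lambda=\ln(4n/\delta)$, $k=\lceil8\kappa^2\Lambda\rceil$ and $T=3k/8$. Since $1+\ln(4n/3)\le\Lambda$, the bracket is at most $3e^2/32<e^{-1/8}$. Thus (3) is at most $(2n+1)e^{-\Lambda}\le\delta$.

For the second, take $T=3\kappa^2k\ln k$. The first term of (3) is $(n+1)k^{-k}$. The bracket is at most $6e^2\kappa^4\ln^2n/k$, and $6e^2<45$. $\square$

In the uniform model with $\delta=\delta_n$, the first bound gives a margin of at most $\sqrt n+8\ln(2\sqrt n)$. This is below $4\sqrt2\,n^{3/4}$ for every $n\ge3$. The next theorem shows that the factor $k^{-k}$ in the second bound cannot be improved.

**Theorem 2.2.** *In the uniform model, let $b\ge2$ and let $k$ be an integer with $1\le k\le n-2b-2$. Then*
$$\min\big(\mathbb P\{D_{\mathcal U}\ge k\},\ \mathbb P\{D_{\mathcal L}\ge k\}\big)\ge\frac{(30k)^{-k}}{800kn}.$$

*Proof.* Sort by decreasing ratio and put $\varepsilon=1/(40kn)$. For $1\le j\le n-k-2$, consider the block of items $j+1,\dots,j+k+1$. One of them is designated *large* and the others *small*.

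- In case $\mathcal L$, the large item comes first, and $y^0$ packs $1,\dots,j$ and the small items.
- In case $\mathcal U$, the large item comes last, and $y^0$ packs $1,\dots,j$ and the large item.

Fix a case, and let $\mathcal E_j$ be the event that:

(a) the large weight lies in $(\frac45,1)$ and every small weight lies in $(\frac1{10k},\frac1{5k})$;

(b) $0<b-a^\top y^0<\varepsilon$;

(c) $d:=\min(f_j-f_{j+1},\,f_{j+k+1}-f_{j+k+2})>f_{j+1}-f_{j+k+1}+\frac1{4n}$.

On $\mathcal E_j$ the small items have total weight in $(\frac1{10},\frac15)$. Hence the large item is the break item, with $a_\iota-\rho>\frac12$ in case $\mathcal L$ and $\rho>\frac12$ in case $\mathcal U$. The flip set of $y^0$ consists of the small items. Since $\varepsilon<d/(10k)$, the loss of $y^0$ is less than $\varepsilon+d/5<d/2$.

Let $y$ be feasible with $y_\iota\ne y^0_\iota$. In case $\mathcal L$, it removes weight more than $\frac12$ from $\mathcal U$. In case $\mathcal U$, its slack and the weight it packs from $\mathcal L$ add up to more than $\frac12$. In (2), each unit of these quantities costs at least $d$, so $y$ is worse than $y^0$.

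Now let $y$ be feasible with $y_\iota=y_\iota^0$. Put $\lambda'=f_{j+k+2}$ in case $\mathcal L$ and $\lambda'=f_j$ in case $\mathcal U$. Then
$$c^\top(y-y^0)\le\sum_{i\ne\iota}a_i(f_i-\lambda')(y_i-y_i^0)+\varepsilon.$$
Every summand is nonpositive, and a small item with $y_i\ne y^0_i$ contributes at most $-d/(10k)<-\varepsilon$. Therefore $y^\star$ flips all $k$ small items on $\mathcal E_j$.

The events $\mathcal E_j$ are disjoint because each determines $\iota$. Condition (c) is independent of (a) and (b). The two spacings defining $d$ both exceed $\frac1{4n}$ with probability $(1-\frac1{2n})^n\ge\frac12$. Given this, subtracting $\frac1{4n}$ from both and rescaling again gives a uniform point of the simplex. The exponential representation then shows that (c) has probability at least $\frac12\mathbb Ee^{-2(E_1+\dots+E_k)}=\frac123^{-k}$.

Condition (a) has probability $\frac15(10k)^{-k}$. Given the block weights, (b) requires $\Sigma_j=a_1+\dots+a_j$ to lie in a subinterval of $(0,b)$ of length $\varepsilon$, which depends only on those weights. The density of $\Sigma_j$ at $z$ is $\mathbb P\{z-1<\Sigma_{j-1}<z\}$. The last partial sum before $z$ is crossed lies in $(z-1,z)$, so for $0<z<b$,
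$$\sum_{j=1}^{n-k-2}\mathbb P\{z-1<\Sigma_{j-1}<z\}\ge\mathbb P\{\Sigma_{n-k-2}\ge b\}\ge\tfrac12.$$
Thus $\sum_j\mathbb P(\mathcal E_j)\ge\frac123^{-k}\cdot\frac15(10k)^{-k}\cdot\frac\varepsilon2$, as claimed. $\square$

**Corollary 2.1.** *In the uniform model, let $b=\gamma n$ with fixed $\gamma\in(0,\frac12)$. If $s=\ln(1/\delta)$ satisfies $s\le n$ and $\ln s/\ln\ln n\to\infty$, then $k_n(\delta)=(1+o(1))\,s/\ln s$. In particular,*
$$k_n(\delta_n)=(1+o(1))\frac{\sqrt n}{4\ln n}.$$

*Proof.* Fix $x>0$ and let $k=\lceil xs/\ln s\rceil$. Then $k=o(n)$, $\ln n=o(k)$ and $\ln\ln n=o(\ln k)$. Theorems 2.1 and 2.2 give
$$\ln\mathbb P\{\max(D_{\mathcal U},D_{\mathcal L})\ge k\}=-(1+o(1))k\ln k=-(x+o(1))s.$$
Take $x$ on either side of $1$. For $\delta_n$ we have $s\sim\sqrt n/8$. $\square$

## 3 Analysis of the optimal margin at fixed confidence

We add the following assumption, which the model of [6] satisfies.

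**A2** (Smooth densities and binding capacity). The densities $g,h$ are fixed and Lipschitz on $[0,1]$, and $b=\gamma n$ with fixed $0<\gamma<\mathbb Ea_1$.

Implied constants may depend on $g,h,\gamma,\kappa$. We take $n$ large, and "whp" means with probability $1-o(1)$. Write
$$
\ell=\ln n,\qquad\beta=\frac{\pi^2}3,\qquad p(r)=\frac1{1+e^{\beta r}},\qquad N=g(0)h(\lambda)\,n,\qquad r_i=N|\bar c_i|.
$$
We call $r_i$ the *cost* of item $i$ and write $r(F)=\sum_{i\in F}r_i$.

The plan is to compare the optimum with the law $\mu$ that flips items independently with probabilities $p(r_i)$. We show that the optimal flip set has $\mu$-mass at least about $1/n$. Far fewer than $n$ sets of such mass are atypical for $\mu$, and each nearly fills the knapsack with probability only about $1/n$. So the optimal flip set is typical.

### 3.1 A Poisson model for the cheap items

Represent item $i\ne\iota$ by the point $(\sigma,t,r_i)$, where $w_i=\sigma e^{-t}$ and $\sigma=\pm1$. The *core* is the set of these points with $r_i\le\ell$.

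For fixed $\lambda$, the substitution $a=e^{-t}$, $f=\lambda-\sigma re^t/N$ has Jacobian $1/N$. So a fresh item falls at $(\sigma,t,r)$ with density $\chi/n$, where
$$\chi(\sigma,t,r)=\frac{g(e^{-t})\,h(\lambda-\sigma re^t/N)}{g(0)h(\lambda)},\qquad t>0,\quad0<r\le\ell,$$
and $h=0$ outside $(0,1)$.

Define $\lambda_0\in(0,1)$ by $\mathbb E[a_1]\,\mathbb P\{f_1>\lambda_0\}=\gamma$, and let $J=[\lambda_0/2,(1+\lambda_0)/2]$. Uniformly for $\lambda\in J$,
$$\chi\le\kappa^4\,\mathbb I\{re^t<N\},\qquad|\chi-1|=O(e^{-t}+re^t/N). \tag{4}$$
The second bound follows from the Lipschitz condition when the argument of $h$ lies in $(0,1)$. Otherwise $re^t/N\ge\min(\lambda,1-\lambda)$ and the bound is trivial. Integrating (4) gives
$$\int_0^\infty\chi\,dt=\ln(N/r)+O(1)=\ell+O(1+|\ln r|). \tag{5}$$

The *Poisson model* has parameters $(\lambda,a_\iota)\in J\times(0,1)$. It consists of a Poisson process $\Pi$ of intensity $\chi$ and an independent uniform $\rho\in(0,1)$. The following lemma is proved in Appendix B.

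**Lemma 3.1.** *Under A1 and A2, whp the break item exists and $\lambda\in J$. Let $\mathcal B_n$ be measurable sets of quadruples $(\lambda,a_\iota,\rho,\Pi)$ whose probability in the Poisson model tends to zero uniformly in the parameters. Then in the knapsack, with $\Pi$ the core, $\mathbb P(\mathcal B_n)\to0$.*

All estimates in the Poisson model below are uniform in its parameters. For $F\subseteq\Pi$, put
$$\mu(F)=\frac{e^{-\beta r(F)}}Z,\qquad Z=\prod_{(\sigma,t,r)\in\Pi}(1+e^{-\beta r}).$$
This is the law that selects each point independently with probability $p(r)$.

### 3.2 Constructing a cheap flip set

**Lemma 3.2.** *There is a constant $C_1\ge1$ such that, with $\Delta=C_1\ln^4\ell$, the following holds whp in the Poisson model. Some $F\subseteq\Pi$ satisfies*
$$0\le\rho-w(F)\le\frac1n\qquad\text{and}\qquad\beta r(F)+\ln Z\le\ell+\Delta.$$

*Proof.* Put
$$t_0=2\ln\ell,\qquad m=\lfloor\ell-5\ln\ell\rfloor,\qquad K=C_0\ln^2m,\qquad H=\lceil20K\rceil,$$
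where $C_0$ is the absolute constant supplied by Lemma A.1 in Step 2.

*Step 1: splitting the process.* Let $\mathcal S=\{t_0<t\le t_0+m,\ r\le\ell\}$, and define
$$\chi_1=\mathbb I_{\mathcal S},\qquad\chi_2=\kappa^{-4}\,\mathbb I\{re^t\le2\kappa^4H\},\qquad\chi_3=(\chi-\chi_2)\,\mathbb I_{\mathcal S^c}.$$
On the support of $\chi_2$ we have $r\le\ell$ and the argument of $h$ lies in $(0,1)$. Hence $\chi\ge\chi_2$ and $\chi_3\ge0$. By (4),
$$\|\chi-\chi_1-\chi_2-\chi_3\|_1=O\big(\ell e^{-t_0}+\ell^2e^{t_0+m}/n+He^{-t_0}\big)=O(1/\ell).$$
Two Poisson processes whose intensities are at $L^1$ distance $\epsilon$ can be coupled to agree with probability at least $1-\epsilon$. We may therefore assume that $\Pi$ is the union of independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$ with these intensities.

*Step 2: one unit of entropy per scale.* Extend $\Pi_1$ to all $r>0$ by adding independent auxiliary points with unit intensity. For $1\le s\le m$, *layer $s$* consists of its points with $t_0+s-1<t\le t_0+s$. The increasing list $\omega_s$ of their costs is a Poisson process of rate $2$. Given $\omega=(\omega_1,\dots,\omega_m)$, the signs and $t$-coordinates are independent, and each $t$ is uniform on its unit interval. We identify subsets of a layer with sets of positions in its list.

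Let $Z_s=\prod_{r\in\omega_s}(1+e^{-\beta r})$. Given $\omega$, draw independent finite subsets $F_s$ with laws $\mu_s(F_s)=e^{-\beta r(F_s)}/Z_s$. Set
$$X_s=-\ln\mu_s(F_s)-1=\beta r(F_s)+\ln Z_s-1,\qquad S_s=X_1+\dots+X_s.$$
We have $\int_0^\infty x(1+e^x)^{-1}dx=\int_0^\infty\ln(1+e^{-x})\,dx=\pi^2/12$. Campbell's formulas therefore give
$$\mathbb EX_s=\frac{\pi^2}{3\beta}-1=0,\qquad\mathbb Ee^{(X_s+1)/2}=\exp\Big(2\int_0^\infty\big(\sqrt p+\sqrt{1-p}-1\big)dr\Big)<\infty.$$
The first identity is the reason for the choice of $\beta$. Note also that $X_s\ge-1$.

The variable $\xi_s=1/Z_s-\mathbb I\{F_s=\emptyset\}$ satisfies $|\xi_s|\le1$, $\mathbb E[\xi_s\mid\omega_s]=0$ and $\mathbb E[\xi_sX_s]=\mathbb E[\beta r(F_s)/Z_s]>0$. So Lemma A.1 applies. It shows that whp over $\omega$, the family
$$\mathcal G=\Big\{F=F_1\cup\dots\cup F_m:\ \min_sS_s\ge-K,\ S_m\le K\Big\}$$
has mass at least $e^{-K}$ under $\mu_1\otimes\dots\otimes\mu_m$. Every $F\in\mathcal G$ satisfies
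$$\beta r(F)+\sum_s\ln Z_s\le m+K. \tag{6}$$
In particular $r(F)<\ell$, so $F$ contains no auxiliary point.

*Step 3: the sums over $\mathcal G$ are spread out.* Fix such an $\omega$, and let $\nu$ be the product law conditioned on $\mathcal G$. For $F\in\mathcal G$ and $0\le s\le m$,
$$\nu\{F':F'_j=F_j\text{ for all }j\le s\}\le e^Ke^{-s-S_s(F)}\le e^{2K-s}. \tag{7}$$
Define
$$A=\bigcup_{F\in\mathcal G}\big[w(F),w(F)+\tfrac1n\big],\qquad\varphi(x)=n\sum_{F\in\mathcal G}\nu(F)\,\mathbb I\big\{0\le x-w(F)\le\tfrac1n\big\}.$$
Then $\varphi$ is a probability density supported on $A$, and
$$\int\varphi^2\le n\sum_{F,F'}\nu(F)\nu(F')\,\mathbb I\big\{|w(F)-w(F')|\le\tfrac1n\big\}.$$

The law $\nu$ depends only on $\omega$, so we may average over the weights. If $F$ and $F'$ first differ in layer $s$, choose a point of that layer that lies in exactly one of them. Its weight has density at most $e^{t_0+s}$. Conditioning on all signs and all other weights shows that the indicator has mean at most $2e^{t_0+s}/n$. By (7),
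$$\mathbb E\Big[\int\varphi^2\,\Big|\,\omega\Big]\le ne^{2K-m}+\sum_{s=1}^m2e^{t_0+s}e^{2K-s+1}=O(\ell^5e^{2K})\le e^{3K}.$$
By Markov's inequality and Cauchy–Schwarz, whp the Lebesgue measure of $A$ satisfies $|A|\ge1/\int\varphi^2\ge e^{-4K}$. The total absolute weight of the non-auxiliary points of $\Pi_1$ has mean at most $2\ell e^{-t_0}=2/\ell$. So whp we also have $A\subseteq(-\frac14,\frac14)$.

*Step 4: reaching $\rho$.* The process $\Pi_2$ consists of a Poisson$(4H)$ number of i.i.d. points. Their signed weights are uniform on $(-1,1)$, and their costs are at most $2\kappa^4H$. Whp there are at least $2H$ of them, and one of the first $H$ has signed weight $w\in(\frac14,\frac34)$.

Apply Lemma A.2 to $A+w\subseteq(0,1)$ and the next $H$ points. The failure probability is at most $(3/4)^He^{4K}=o(1)$. Thus whp some member of $\mathcal G$, together with at most $H+1$ points of $\Pi_2$, forms a set $F$ with $0\le\rho-w(F)\le1/n$.

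Finally, let $Z'$ be the factor of $Z$ contributed by $\Pi_2\cup\Pi_3$. By (4),
$$\mathbb E\ln Z'\le4H+2\kappa^4\int_0^\ell\big(\ln(N/r)-m\big)\ln(1+e^{-\beta r})\,dr=O(H),$$
so $\ln Z'\le H^2$ whp. Since $Z\le Z'\prod_sZ_s$, inequality (6) gives
$$\beta r(F)+\ln Z\le m+K+2\beta\kappa^4H(H+1)+H^2\le\ell+O(\ln^4\ell).\qquad\square$$

### 3.3 Logistic prediction from reduced costs

Define the prediction
$$\hat y_i=\frac1{1+\exp(-\beta N\bar c_i)}.$$
In the uniform model, the exponent is $-\frac{\pi^2}3n(c_i-\lambda a_i)$. For $\tau\in[\frac12,1)$, let $\mathcal U(\tau)=\{i:\hat y_i>\tau\}$ and $\mathcal L(\tau)=\{i:\hat y_i<1-\tau\}$. At $\tau=\frac12$ these sets are $\mathcal U$ and $\mathcal L$.

**Theorem 3.1.** *Under A1 and A2, there is a constant $C$ such that the following holds whp. Simultaneously for all $\tau\in[\frac12,1)$, each of the sums*
$$\sum_{i\in\mathcal U(\tau)}(1-y_i^\star),\qquad\sum_{i\in\mathcal L(\tau)}y_i^\star,\qquad\sum_{i\in\mathcal U(\tau)}(1-\hat y_i),\qquad\sum_{i\in\mathcal L(\tau)}\hat y_i$$
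*differs from $\frac3{\pi^2}\ln(1/\tau)\ln n$ by at most $C\sqrt{\ln n}\,(\ln\ln n)^2$.*

*Proof.* Work first in the Poisson model. Put $u=8\sqrt{\ell\Delta}$ and $\Phi(x)=\ell\int_x^\infty p(r)\,dr$. Let $D_\sigma(F,x)$ count the points of $F$ with sign $\sigma$ and cost greater than $x$. Call $F$ *atypical* if $|D_\sigma(F,x)-\Phi(x)|>u$ for some $\sigma$ and some $x\ge0$.

Draw $\Pi$ and then $F\sim\mu$. By thinning, $F$ is a Poisson process of intensity $p\chi$. As $x$ decreases, $D_\sigma(F,x)$ has independent Poisson increments. By (5), its mean is $\Phi(x)+O(1)\le\ell$, uniformly in $x$. For $0<\theta\le1$, Doob's inequality and $e^{\pm\theta}-1\mp\theta\le\theta^2$ give
$$\mathbb P\Big\{\sup_x|D_\sigma(F,x)-\mathbb ED_\sigma(F,x)|>\frac u2\Big\}\le2e^{\theta^2\ell-\theta u/2}.$$
Taking $\theta=u/(4\ell)$ yields $\mathbb E\,\mu\{F\text{ atypical}\}\le4e^{-4\Delta}$. Hence the expected number of atypical sets with $\mu(F)\ge e^{-2\Delta}/n$ is at most $4ne^{-2\Delta}$.

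Since $\rho$ is uniform and independent of $\Pi$, the probability that some atypical $F\subseteq\Pi$ satisfies
$$\mu(F)\ge\frac{e^{-2\Delta}}n\quad\text{and}\quad0\le\rho-a_\iota z-w(F)\le\frac\ell{N\lambda}\ \text{ for some }z\in\{0,1\} \tag{8}$$
is $O(\ell e^{-2\Delta})=o(1)$.

Now return to the knapsack. By Lemma 3.1, whp no atypical subset of the core satisfies (8), and the core contains a set $F$ as in Lemma 3.2. Flipping $F$ and leaving out the break item is feasible. By (2),
$$NG\le r(F)+\kappa^2\le\frac{\ell+\Delta}\beta+\kappa^2<\ell.$$
Let $F^\star$ be the flip set of $y^\star$. By (2) again, $r(F^\star)\le NG$ and the slack of $y^\star$ is at most $\ell/(N\lambda)$. So $F^\star$ lies in the core, and
$$\mu(F^\star)\ge e^{-\beta\kappa^2}\mu(F)\ge e^{-2\Delta}/n.$$
Thus $F^\star$ satisfies (8), and it is not atypical.

Given $\tau$, choose $x\ge0$ with $p(x)=1-\tau$. Then $\mathcal U(\tau)$ and $\mathcal L(\tau)$ consist of the items of $\mathcal U$ and $\mathcal L$ with cost greater than $x$, and
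$$\Phi(x)=\frac\ell\beta\ln(1+e^{-\beta x})=\frac3{\pi^2}\ln(1/\tau)\ln n.$$
Since $u=O(\sqrt\ell\ln^2\ell)$, this proves the claim for the first two sums.

The last two sums add up $p(r_i)$ over the same items. Items outside the core contribute at most $ne^{-\beta\ell}=o(1)$. In the Poisson model, the contribution of the core has independent increments in $x$, mean $\Phi(x)+O(1)$ and variance at most $\ell$. By Kolmogorov's inequality, it stays within $u/2$ of its mean for all $x$, except with probability $4\ell/u^2=o(1)$. Lemma 3.1 transfers this to the knapsack. $\square$

Taking $\tau=\frac12$ bounds $D_{\mathcal U}$ and $D_{\mathcal L}$ from both sides, and gives the optimal margin.

**Corollary 3.1.** *Under A1 and A2, for every fixed $\delta\in(0,1)$,*
$$k_n(\delta)=\frac{3\ln2}{\pi^2}\ln n+O\big(\sqrt{\ln n}\,(\ln\ln n)^2\big).$$
*With margin $x\ln n$ for fixed $x$, the optimum satisfies both inequalities in (1) whp if $x>3\ln2/\pi^2\approx0.2107$. It violates both whp if $x<3\ln2/\pi^2$.*

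## 4 Practical aspects of the margins

**Choosing the margin.** Theorem 2.1 has explicit constants and applies at every size. Corollary 3.1 is asymptotic, and its error term need not be small at practical values of $n$.

**Fixing variables.** For every fixed threshold $\tau<1$, Theorem 3.1 gives $\Theta(\ln n)$ errors in each of $\mathcal U(\tau)$ and $\mathcal L(\tau)$. Fixing these variables therefore excludes the optimum whp, so a positive margin is necessary.

**Using the predicted probabilities.** Remark 3.1 of [6] proposes centering each hyperplane at the sum of the predicted probabilities. Theorem 3.1 justifies this for $\hat y$. Whp, for all $\tau$,
$$\Big|\sum_{i\in\mathcal U(\tau)}(y^\star_i-\hat y_i)\Big|\le2C\sqrt{\ln n}\,(\ln\ln n)^2,$$
and the same holds on $\mathcal L(\tau)$. By comparison, the Hoeffding bound in [6, Theorem 2.1] assumes independent errors and has a deviation term of order $\sqrt{|\mathcal U|}$, which here is of order $\sqrt n$.

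## 5 Conclusions

We have determined the optimal margin of data-free PMVB on the random knapsack, including its leading constant, at fixed confidence and at the confidence level of [6]. Our results do not give the constant in the intermediate range that includes $\delta=1/n$. There, Theorem 2.1 and Corollary 3.1 give the order $\ln n$ for every polynomially small $\delta$. The limiting law of the fluctuations and the extension to several constraints also remain open.

## Appendix A. Auxiliary lemmas

The first lemma is a coarse barrier estimate in a random environment. Much finer estimates of this kind appear in [17].

**Lemma A.1.** *Let $(\omega_s,F_s)$, $1\le s\le m$, be i.i.d. pairs, and let $X_s,\xi_s$ be fixed real functions of the $s$-th pair. Assume*
$$\mathbb EX_1=0,\quad\mathbb Ee^{|X_1|/2}<\infty,\quad|\xi_1|\le1,\quad\mathbb E[\xi_1\mid\omega_1]=0,\quad\alpha:=\mathbb E[\xi_1X_1]>0.$$
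*Let $S_s=X_1+\dots+X_s$. There is $C_0\ge1$, independent of $m$, with the following property. For large $m$ and $K=C_0\ln^2m$, with probability at least $1-4/m$ over $\omega=(\omega_1,\dots,\omega_m)$,*
$$\mathbb P\big\{\min_sS_s\ge-K,\ S_m\le K\ \big|\ \omega\big\}\ge e^{-K}.$$

*Proof.* We steer the walk by a change of measure that preserves the law of $\omega$. Put
$$q=\ln m,\qquad C_2=64e^{\alpha/2}\,\mathbb Ee^{|X_1|/2},\qquad B=2C_2+2,$$
$$m_0=\lceil\max(16,4B^2/\alpha^2)\,q\rceil,\qquad m'=m+m_0.$$
For $0\le s\le m$, let
$$v_s=\min(s,m-s)+m_0,\qquad u_s=B\sqrt q\,(\sqrt{v_s}-\sqrt{m_0}).$$
Then $u_0=u_m=0$ and $|u_s-u_{s-1}|\le B\sqrt{q/v_{s-1}}$.

Starting from $Y_0=0$, define recursively $d_s$ as the number
$$u_s-u_{s-1}-\frac{Y_{s-1}}{m'-s+1}$$
truncated to absolute value at most $2B\sqrt{q/v_{s-1}}\le\alpha$, and set
$$\zeta_s=X_s-d_s,\qquad Y_s=\sum_{j\le s}\frac{m'-s}{m'-j}\,\zeta_j.$$
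Each $d_s$ depends only on the first $s-1$ pairs. Let $W=\prod_s(1+d_s\xi_s/\alpha)\ge0$. Given $\omega$, the $\xi_s$ are independent and centered. Integrating out $F_m,\dots,F_1$ in turn gives
$$\mathbb E[W\mid\omega]=1,\qquad\mathbb E[W^2\mid\omega]\le\prod_{s=1}^m\Big(1+\frac{4B^2q}{\alpha^2v_{s-1}}\Big)\le e^{O(q^2)}. \tag{9}$$

Let $\mathbb Q$ have density $W$. Under $\mathbb Q$, given the earlier pairs, the $s$-th pair has density $1+d_s\xi_s/\alpha\le2$ with respect to its original law. Hence $\zeta_s$ has conditional mean zero. The inequalities $e^x\le1+x+x^2e^{|x|}$ and $x^2\le32e^{|x|/4}$ give
$$\mathbb E_{\mathbb Q}[e^{\theta\zeta_s}\mid\text{earlier pairs}]\le e^{C_2\theta^2}\qquad(|\theta|\le\tfrac14).$$
The coefficients in $Y_s$ lie in $[0,1]$, and their squares sum to at most $\min\{s,2(m'-s)\}\le2v_s$. Chernoff's bound with $\theta=\pm\sqrt{q/v_s}$ yields
$$\mathbb Q\{|Y_s|>B\sqrt{qv_s}\}\le2e^{(2C_2-B)q}=2m^{-2}.$$
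So the event $\mathcal H$ that $|Y_s|\le B\sqrt{qv_s}$ for all $s$ has $\mathbb Q(\mathcal H)\ge1-2/m$.

On $\mathcal H$ no truncation occurs, because $m'-s+1\ge v_{s-1}$. Since $Y_s-Y_{s-1}=\zeta_s-Y_{s-1}/(m'-s+1)$, it follows that $S_s=u_s+Y_s$. Therefore $\min_sS_s\ge-B\sqrt{qm_0}$ and $S_m\le B\sqrt{qm_0}$ on $\mathcal H$, where $B\sqrt{qm_0}=O(q)$.

By Markov's inequality, $\mathbb E[W\mathbb I_{\mathcal H}\mid\omega]\ge\frac12$ with probability at least $1-4/m$. For such $\omega$, Cauchy–Schwarz and (9) give $\mathbb P(\mathcal H\mid\omega)\ge\frac14e^{-O(q^2)}$. $\square$

The second lemma is a form of the translation argument in [16].

**Lemma A.2.** *Let $A_0\subseteq(0,1)$ have positive measure. Let $w_1,\dots,w_H$ be uniform on $(-1,1)$ and $\rho$ uniform on $(0,1)$, all independent. With probability at least $1-(3/4)^H/|A_0|$, some $I\subseteq\{1,\dots,H\}$ satisfies $\rho-\sum_{j\in I}w_j\in A_0$.*

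*Proof.* Let $A_j=\big(A_{j-1}\cup(A_{j-1}+w_j)\big)\cap(0,1)$ and $z_j=|A_j|$. Given the past, each point of $(0,1)\setminus A_{j-1}$ enters $A_j$ with probability $z_{j-1}/2$. So $z_j-z_{j-1}$ has conditional mean $z_{j-1}(1-z_{j-1})/2$. Since $z_j\le2z_{j-1}$,
$$\frac1{z_{j-1}}-\frac1{z_j}\ge\frac{z_j-z_{j-1}}{2z_{j-1}^2},$$
and the right side has conditional mean $\frac14(1/z_{j-1}-1)$. Hence
$$\mathbb P\{\rho\notin A_H\}=\mathbb E[1-z_H]\le\mathbb E[1/z_H-1]\le(3/4)^H/z_0.\qquad\square$$

## Appendix B. Proof of Lemma 3.1

Fix $M>0$ and let $I=[\lambda_0-M/\sqrt n,\ \lambda_0+M/\sqrt n]$, which lies in $J$ for large $n$. The sum $\sum_ia_i\mathbb I\{f_i>x\}$ has variance at most $n$. Its mean equals $b$ at $x=\lambda_0$ and decreases in $x$ at rate at least $n\,\mathbb E[a_1]/\kappa$. Chebyshev's inequality at the two ends of $I$ shows that, with probability $1-O(M^{-2})$, the break item exists and $\lambda\in I$.

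For $x\in I$, let $\rho_x=b-\sum_{i<n}a_i\mathbb I\{f_i>x\}$. Let $\Pi_x$ be the core formed from items $1,\dots,n-1$ with $x$ in place of $\lambda$. If item $n$ is the break item and $(a_n,f_n)=(a,x)$, then almost surely $\rho_x\in(0,1)$, and the quadruple equals $(x,a,\rho_x,\Pi_x)$. By symmetry among the items,
$$\mathbb P(\mathcal B_n,\ \lambda\in I)\le2\kappa M\sqrt n\sup_{x\in I,\ a\in(0,1)}\mathbb P\{\rho_x\in(0,1),\ (x,a,\rho_x,\Pi_x)\in\mathcal B_n\}. \tag{10}$$

We next separate $\rho_x$ from $\Pi_x$. By A1, the law of $(a_i,f_i)$ is a mixture in which one component, of fixed positive probability, is uniform on $(\frac12,1)\times(\frac{1+\lambda_0}2,1)$. Mark the items drawn from that component. For large $n$, every marked item has $f_i>x$ and lies outside the core. There are $\Omega(n)$ marked items except with probability $e^{-\Omega(n)}$.

Condition on the set of marked items and on the data of all unmarked items. This determines $\Pi_x$. If $j$ items are marked, then $\rho_x$ is a constant minus a sum of $j$ independent uniform variables on $(\frac12,1)$. By Fourier inversion, its density is at most
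$$\frac1{2\pi}\int_{\mathbb R}\Big|\frac{\sin(\theta/4)}{\theta/4}\Big|^jd\theta=O(j^{-1/2}).$$
So the probability on the right of (10) is at most
$$O(n^{-1/2})\int_0^1\mathbb P\{(x,a,\rho,\Pi_x)\in\mathcal B_n\}\,d\rho+e^{-\Omega(n)}.$$

Finally, $\Pi_x$ consists of a Binomial$(n-1,\|\chi\|_1/n)$ number of independent points with density $\chi/\|\chi\|_1$, and $\|\chi\|_1=O(\ell^2)$ by (5). The total variation distance between Binomial$(j,z)$ and Poisson$(jz)$ is at most $jz^2$ (Le Cam's inequality). Hence $\Pi_x$ is within $O(\ell^4/n)$, in total variation, of a Poisson process of intensity $\chi$. By hypothesis, the last integral is then $o(1)$, uniformly in $x$ and $a$.

Thus (10) tends to zero for each fixed $M$, and $\limsup_n\mathbb P(\mathcal B_n)=O(M^{-2})$. Letting $M\to\infty$ proves both assertions. $\square$
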